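# The Statistical Cost of Probability-One Identifiability in Beta Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beta mixtures used for label-noise filtering are identifiable outside a Lebesgue-null set of parameters. We show that this null set can nevertheless determine the best attainable average-case accuracy. Fix any number $k\ge2$ of components, and draw the parameters from a continuous prior density with compact support, on which the weights are positive and the component means are distinct. Given $n$ independent observations, the least probability of an error exceeding a small fixed tolerance is $(\kappa+o(1))n^{-1/2}$, and we give a formula for $\kappa$. This constant is positive exactly when the prior density is positive at some pair of "twin" mixtures related by the unit-shift identity of Beta densities. For such priors, the optimal root mean squared error for the weights has order $n^{-1/4}$, although for $k=2$ the Fisher information is everywhere nonsingular. For two components observed with informative noisy labels, under analogous conditions on the prior, the optimal error probability falls to order $1/n$.

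## I. Introduction

Finite Beta mixtures are a standard tool for separating clean from mislabeled training data [1], [2]. In the Beta-SOD method of Ahmad, Murphy and Krylov [1], two components describe the similarity scores of dissimilar and similar image pairs. They are first fitted to the pooled scores. One component at a time is then frozen in order to estimate how many pairs to discard from each labeled class. Such a procedure depends on the parameters of the mixture, and not only on its density.

To support it, [1, Theorem 1] shows that a two-component Beta mixture has a unique two-component representation unless its shape vectors differ by an element of $\mathbb Z^2$. Identifiability therefore holds with probability 1 [1, Theorem 2], from which the authors infer that the exceptions can be ignored in applications. We ask how far this guarantee can be strengthened. For Gaussian and Gamma mixtures on compact sets of ordered, distinct components with positive weights, an error of fixed size can be made exponentially unlikely. Does a randomly drawn Beta mixture behave in the same way, or at least allow the usual $n^{-1/2}$ root mean squared error?

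In general it does neither. Two distant regions of the parameter space give families of densities that meet along a set of codimension two, and they are *tangent* there. At distance $\delta$ from this set, the competing densities differ by only $O(\delta^2)$. They cannot be reliably distinguished when $\delta\lesssim n^{-1/4}$, an event with prior probability of order $n^{-1/2}$.

Our results concern independent observations, a fixed number $k\ge2$ of components, and the compactly supported continuous priors of Sec. III. The contributions are:

- We make identifiability quantitative for every $k$ (Theorem 1). For $k=2$, parameter error is at most $C\delta^{-2}$ times Kolmogorov distance, where $\delta$ is the distance from the shape difference to $\mathbb Z^2$. The exponent cannot be lowered in general.
- We determine the least probability of a gross error, with its leading constant, for every $k$ (Theorem 2).
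- When the prior is positive at a pair of twins, we show that the optimal root mean squared error for the weights has order $n^{-1/4}$. For $k=2$ we also obtain a lower bound for every outlier filter learned from the scores (Theorem 3).
- For $k=2$ and such priors, we show that keeping the noisy labels, instead of pooling the scores, improves the optimal gross error probability from order $n^{-1/2}$ to order $1/n$ (Theorem 4).

## II. Related work in mixture identifiability

Teicher [3] proved that finite Gaussian and Gamma mixtures are identifiable, while Ahmad and Al-Hussaini [4] observed that Beta mixtures are not. Tang [5] gives a criterion for testing their non-identifiability and studies a penalized likelihood estimator. The closest work besides [1] is that of Nguyen and Gupta [6]. They study the unit-shift identity for Dirichlet densities, find identifiable subfamilies, and show that linear relations split over classes of parameters modulo the integer lattice. Our Lemma 1 is a version of this splitting with logarithmic factors. Le *et al.* [7] use shift identities to obtain worst-case lower bounds for unrestricted mixing measures. These results concern exact non-identifiability, which has probability zero under our priors.

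Slow rates in finite mixtures are usually caused by merging components [8], [9] or by linear relations among kernel derivatives, as in Gamma mixtures [10]. Yang and Wu [11] obtain exact minimax constants near submodels on which a nuisance parameter is unidentified. Our risks are prior averages, and the slow rate already occurs in a model that is locally regular at every point.

Several of our tools are borrowed. Integrating two-point tests against a prior goes back to Ziv and Zakai [12]. The ascending chain argument in Lemma 3 is of the kind used by Novikov and Yakovenko [13]. The proof of Theorem 1 adapts the matrix pencil method (see [14]), and the test in Theorem 2 follows Neyman's $C(\alpha)$ construction [15].

## III. Gross Errors and Twin Mixtures

**Model.** For a *shape* $u=(a,b)\in\mathbb R^2_{>0}$, let $f_u(x)\propto x^{a-1}(1-x)^{b-1}$ be the Beta density, and put $T(x)=(\log x,\log(1-x))$. For $\theta=(\omega_i,u_i)_{i=1}^k$ write
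$$F_\theta=\sum_{i=1}^k\omega_if_{u_i}.$$
Let $\Omega$ consist of the parameters with positive weights summing to one and strictly increasing component means. Dropping one weight makes $\Omega$ an open subset of $\mathbb R^{3k-1}$. We write $\|\theta-\theta'\|$ for the largest difference between corresponding weights or shape coordinates.

The prior is a continuous probability density $\rho$ with compact support $\Theta\subset\Omega$. We draw $\theta$ from $\rho$ and then $X_1,\dots,X_n$ independently from $F_\theta$. Fix $0<\varepsilon<1/(2k)$. The least probability of a *gross error* is
$$\gamma_n=\inf_{\hat\theta}\mathbb P(\|\hat\theta-\theta\|>\varepsilon),\tag{1}$$
where estimators may use $\rho$. Positive constants $c,C$ may depend on $k,\rho,\varepsilon$, but never on $n$.

Put $\|G\|_*=\sup_t|\int_0^tG|$. Let $\tilde\theta$ be a measurable minimizer, over $\Theta$, of the Kolmogorov distance to the empirical distribution. The empirical distribution is farther than $t$ from the truth with probability at most $2e^{-2nt^2}$ [16]. Hence
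$$\mathbb P_\theta(\|F_{\tilde\theta}-F_\theta\|_*>t)\le2e^{-nt^2/2},\qquad\theta\in\Theta.\tag{2}$$
In an identifiable family, Eq. 2 and compactness give the exponential bound mentioned in Sec. I.

Near any $\theta_0\in\Omega$, parameter derivatives of $F_\theta$ of order $r$ are bounded by $C(1+|T|)^rF_\theta$, and
$$|\log(F_\theta/F_{\theta_0})|\le C\|\theta-\theta_0\|(1+|T|).$$
Also, $|T|$ has an exponential tail under $F_{\theta_0}$. These bounds justify the differentiations under integrals and the moment limits below.

**Slices.** Two shapes are *congruent* if their difference lies in $\mathbb Z^2$. A *slice* is a set $\Sigma=\{\theta\in\Omega:u_j-u_i=\ell\}$ with $i\ne j$ and $\ell\in\mathbb Z^2$. Near it we write $\theta=(\xi,h)$, where $h=u_j-u_i-\ell$ and $\xi\in\Sigma$ is obtained by replacing $u_j$ with $u_i+\ell$. Then $d\theta=d\xi\,dh$, where $d\xi$ is Lebesgue measure in the coordinates other than $u_j$.

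A parameter is *simple* if exactly one pair of its shapes is congruent. Let $\{e,e'\}=\{(1,0),(0,1)\}$, in either order. A simple parameter is *nested* if that pair has the form $\{z,z+e\}$, and *split* if it has the form $\{z+e,z+e'\}$.

**Twins.** Since $x+(1-x)=1$, we have the unit-shift identity
$$f_z=mf_{z+e}+(1-m)f_{z+e'},\qquad m=\frac{z\cdot e}{z\cdot(e+e')}.\tag{3}$$
Near a nested point, define a map $\Psi$ by the replacement
$$(\omega_i,z),\ (\omega_j,z+e+h)\ \longmapsto\ ((1-m)\omega_i,z+e'),\ (w,z+e+\lambda h),\tag{4}$$
where $w=m\omega_i+\omega_j$ and $\lambda=\omega_j/w$. The other components are kept, and the list is sorted by mean. Let $N$ be the set of nested $\xi$ for which $\xi^*=\Psi(\xi)$ has distinct means. We call $\xi$ and $\xi^*$ *twins*.

Twins have the same density. The sums of their shapes differ by $e'$, so $\|\xi-\xi^*\|\ge1/k$. The ray through $f_z$ divides the cone spanned by $f_{z+e},f_{z+e'}$ into the two nested cones. Consequently $\xi\mapsto\xi^*$ is injective, and almost every nested or split point has a twin. The map $\Psi$ is a local diffeomorphism. In coordinates omitting $\omega_j$ it is triangular, with Jacobian $(1-m)\lambda^2$.

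With $v=z+e$ and $\theta=(\xi,h)$, Taylor expansion gives
$$
\begin{aligned}
F_\theta-F_{\Psi\theta}&=w\big[(1-\lambda)f_v+\lambda f_{v+h}-f_{v+\lambda h}\big]\\
&=R_\xi(h)+O\big(|h|^3(1+|T|)^3e^{C|h||T|}f_v\big),
\end{aligned}\tag{5}
$$
where
$$R_\xi(h)=\tfrac12w\lambda(1-\lambda)(h\cdot\nabla_v)^2f_v.$$
The absence of a linear term is the tangency described in Sec. I.

## IV. Beta mixtures stability

We will bound parameter error in terms of Kolmogorov distance in Theorem 1. The main device is analytic continuation. Along a loop winding $r$ times around $0$ and $s$ times around $1$, the function $T$ gains $2\pi\mathrm i(r,s)$, and $f_v$ is multiplied by $e^{2\pi\mathrm i(r,s)\cdot v}$. We first use this to describe exact relations.

**Lemma 1.** *Let $v_i$ be finitely many distinct shapes and $Q_i$ polynomials in two variables. If $\sum_iQ_i(T)f_{v_i}=0$, then the sum over each congruence class vanishes. Moreover, $Q_i=0$ whenever the class of $v_i$ contains at most two of the shapes.*

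*Proof.* Continue the identity along the loops above and fix $x$. We obtain a vanishing exponential polynomial in $(r,s)\in\mathbb Z^2$. Distinct characters of $\mathbb Z^2$ are linearly independent over the polynomials. Hence $\sum_{i\in\text{class}}Q_i(t)f_{v_i}(x)=0$ for every class, every $t\in\mathbb C^2$ and every $x$. Both claims follow, since two distinct Beta densities are linearly independent. ∎

Thus $\theta\mapsto F_\theta$ has injective derivative, and nonsingular Fisher information, at every simple point. For $k=2$ this holds on all of $\Omega$. In a neighborhood of any such point,
$$\|\theta-\theta'\|\le C\|F_\theta-F_{\theta'}\|_*.\tag{6}$$

**Lemma 2.** *For almost every $\xi$ in any slice, the only parameters in $\Omega$ with density $F_\xi$ are $\xi$ and, if it is nested or split, its twin.*

*Proof.* We may assume that $\xi$ is simple, with congruent shapes $u,v$. Suppose $F_\theta=F_\xi$. By Lemma 1, the mixtures agree class by class. The other $k-2$ classes of $\xi$ each use a component of $\theta$, leaving at most two for the class of $u$.

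This class is countable. The span of at most two of its densities either equals $E=\operatorname{span}(f_u,f_v)$ or meets $E$ in at most a line. Hence, except for countably many ratios of the weights of $u$ and $v$, the parameter $\theta$ has two components in this class and they span $E$. Its remaining components then agree with those of $\xi$.

If $\theta\ne\xi$, then $E$ contains a third density of the class. Removing a common factor gives
$$\sum_{i=1}^3c_ix^{p_i}(1-x)^{q_i}=0,\qquad c_i\ne0,\quad\min p_i=\min q_i=0.$$
Evaluation at $0$ and $1$ shows that at least two $p_i$ and at least two $q_i$ vanish. The three terms are therefore $1,x^p,(1-x)^q$, and differentiation forces $p=q=1$. So the three shapes are $z,z+e,z+e'$. The division into cones in Sec. III now shows that $\theta$ is the twin of $\xi$. ∎

We next show that analytic continuation is stable, even when shapes collide. For a $\mathbb Z^2$-periodic trigonometric polynomial $p$, let $\|p\|$ be the sum of the absolute values of its Fourier coefficients. Put $I=[1/4,3/4]$.

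**Lemma 3.** *Let $v_1,\dots,v_{2k}$ range over a fixed compact set of shapes, and let $G=\sum_ic_if_{v_i}$ with real $c_i$. For every $p$ of degree at most $2k$,*
$$\sup_{x\in I}\Big|\sum_ic_ip(v_i)f_{v_i}(x)\Big|\le C\|p\|\,\|G\|_*.$$

*Proof.* Let $\mathcal R$ be the real algebra generated by $1/x$, $1/(1-x)$ and the shape coordinates, regarded as indeterminates. It is Noetherian and closed under $d/dx$. We have $f_{v_i}^{(r)}=P_{r,i}f_{v_i}$ with $P_r\in\mathcal R^{2k}$. The submodules generated by $P_0,\dots,P_r$ stabilize, so $P_d=\sum_{r<d}A_rP_r$ for some $d$ and some $A_r\in\mathcal R$. Every $G$ therefore solves
$$H^{(d)}=\sum_{r<d}A_rH^{(r)}.$$
The coefficients are polynomial in the shapes and holomorphic in $x\notin\{0,1\}$.

Let $H_y$ be the solution with initial data $y\in\mathbb R^d$ at $1/2$. This solution, and its continuation along any fixed path, depend linearly on $y$ and continuously on the shapes. For $|y|=1$, the continuous quantity $\sup_{t\in I}|\int_{1/2}^tH_y|$ is positive, so compactness bounds it below. The initial data of $G$ thus satisfy $|y|\le C\|G\|_*$.

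Continuing around each of the finitely many loops with $|r|,|s|\le2k$ gives
$$\sup_I\Big|\sum_ic_ie^{2\pi\mathrm i(r,s)\cdot v_i}f_{v_i}\Big|\le C|y|.$$
Summing against the Fourier coefficients of $p$ proves the claim. ∎

Define $\Lambda(\theta)$ as the least value of $\max_i\|p_i\|$ over real trigonometric polynomials $p_1,\dots,p_k$ of degree at most $k$ satisfying
$$p_i(u_j)=\mathbf 1_{\{i=j\}},\qquad\sum_ip_i=1.$$
If two shapes are congruent, set $\Lambda=\infty$.

**Theorem 1.** *For $\theta,\theta'\in\Theta$ with $\Lambda(\theta)<\infty$, put $\tau=\Lambda(\theta)^2\|F_\theta-F_{\theta'}\|_*$. Then*
$$\|\theta-\theta'\|\le C\tau.$$
*If $\tau\le c$, then the shapes of $\theta'$ are also pairwise at distance at least $c/\Lambda(\theta)$ modulo $\mathbb Z^2$.*

*Proof.* Since $\Theta$ is bounded, we may assume that $\tau$ is small. Put $\phi_u=f_u/f_u(1/2)$. Taking logarithms at $x=1/4$ and $x=3/4$ shows that, on compact sets of shapes,
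$$\sup_I|\phi_u-\phi_v|\ge c|u-v|.\tag{7}$$
Let $P_{ij}=p_i(u_j')$ and $\Delta(x)=\operatorname{diag}(\omega_if_{u_i}(x))$, and define $\Delta'$ likewise. Lemma 3, applied to the products $p_ip_l$, gives
$$\Delta(x)-P\Delta'(x)P^\top=O(\tau)\quad\text{on }I.\tag{8}$$
With $B=\Delta(1/2)^{-1/2}P\Delta'(1/2)^{1/2}$, this becomes
$$\operatorname{diag}(\phi_{u_i})-B\operatorname{diag}(\phi_{u_j'})B^\top=O(\tau).$$
At $x=1/2$ we find that the singular values of $B$ are $1+O(\tau)$. Multiplying on the right by $B$ and using Eq. 7, we obtain
$$|B_{ij}|\,|u_i-u_j'|\le C\tau.$$

Each row of $B$ has an entry bounded away from zero, so each $u_i$ is within $C\tau$ of some $u_j'$. The means are ordered and uniformly separated on $\Theta$, which forces $j=i$. The off-diagonal entries of $B$, and hence of $P$, are then $O(\tau)$. The columns of $P$ sum to one, so $P=\mathrm{Id}+O(\tau)$. Eq. 8 now gives $\omega_i-\omega_i'=O(\tau)$.

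Finally, $p_i(u_i')-p_i(u_j')\ge1/2$ for $j\ne i$, and $p_i$ is periodic and $C\Lambda(\theta)$-Lipschitz. This proves the separation. ∎

To apply Theorem 1 we need the size of $\Lambda$. For $k\ge3$, multiplying the obvious interpolation factors would lose logarithms after integration. We avoid this loss by using one factor that vanishes at two points.

**Lemma 4.** *For $i\ne j$, let $h_{ij}\in[-\frac12,\frac12)^2$ be congruent to $u_j-u_i$. There are functions $W_{ij}$, depending only on the direction of $h_{ij}$ and the shapes other than $u_j$, such that:*

*(a) $W_{ij}^2$ is integrable over bounded sets of those shapes, uniformly in the direction;*

*(b) $\Lambda\le C\max_{i\ne j}W_{ij}/|h_{ij}|$;*

*(c) on a slice $u_j-u_i=\ell$, for almost every $(\xi,h)$,*
$$\limsup_n n^{-1/4}\Lambda(\xi,n^{-1/4}h)\le CW_{ij}/|h|.$$

*For $k=2$ one can take $W_{ij}=1$.*

*Proof.* Put $t_1=h_{ij}$. For $k\ge3$, list the other $h_{il}$ as $t_2,\dots,t_{k-1}$ by increasing length. Let $\alpha$ be the angle between $t_1$ and $t_2$, and set
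$$W_{ij}=|t_2|^{-3/4}|\sin\alpha|^{-1/4}\prod_{r\ge3}|t_r|^{-1}.$$
Integrating $|t_r|^{-2}$ over $|t_r|\ge|t_2|$ gives at most $C\log(2/|t_2|)$. The remaining integral in $t_2$ converges in polar coordinates, proving (a).

For (b), fix $i$, choose $j$ minimizing $|h_{ij}|$, and use the variable $t=u-u_i$. Define
$$\zeta(t)=(e^{2\pi\mathrm it^{(1)}}-1,\ e^{2\pi\mathrm it^{(2)}}-1)\in\mathbb C^2=\mathbb R^4,\qquad
q_r(t)=1-\frac{\zeta(t)\cdot\zeta(t_r)}{|\zeta(t_r)|^2}.$$
Then $q_r(0)=1$, $q_r(t_r)=0$ and $\|q_r\|\le C/|t_r|$. For any fixed $C_0$, the product $p_i=\prod_rq_r$ has the required norm if $k=2$ or $|\sin\alpha|\le C_0|t_2|$.

Otherwise, let $s(t)=\operatorname{Im}\zeta(t)/(2\pi)=t+O(|t|^3)$ and $g(t)=\det(s(t_1),s(t))$. This polynomial vanishes at $0$ and $t_1$, and $\|g\|\le C|t_1|$. For $C_0$ large enough,
$$|g(t_2)|\ge\tfrac12|t_1||t_2||\sin\alpha|.$$
Replace $q_1q_2$ in the product by $q_1-q_1(t_2)g/g(t_2)$. Since $|q_1(t_2)|\le C|t_2|/|t_1|$, the new factor has norm at most $C/(|t_1||\sin\alpha|)$, which again suffices. Replacing $p_k$ by $1-\sum_{i<k}p_i$ completes (b).

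In (c), the indices $i,j$ are eventually each other's nearest neighbors modulo $\mathbb Z^2$. Along the sequence, $W_{ij}$ is constant and $W_{ji}\to W_{ij}$. For every other index, the plain product $\prod_rq_r$ has bounded norm. ∎

For $k=2$, Theorem 1 therefore gives $\|\theta-\theta'\|\le C|h_{12}|^{-2}\|F_\theta-F_{\theta'}\|_*$. Taking $\theta'=\Psi\theta$ in Eq. 5 shows that the exponent is optimal whenever $\Theta$ contains neighborhoods of a pair of twins.

## V. The Probability of a Gross Error

**The constant.** Fix $\xi\in N$, and let $\dot F_{\xi^*}$ be the derivative of $\theta\mapsto F_\theta$ at $\xi^*$. In $L^2(dx/F_\xi)$, project $R_\xi(h)$ orthogonally onto the range of this derivative:
$$R_\xi(h)=\dot F_{\xi^*}Q_\xi(h)+R_\xi^\perp(h),\qquad
D_\xi(h)^2=\int_0^1\frac{R_\xi^\perp(h)^2}{F_\xi}\,dx.\tag{9}$$
The vector $Q_\xi(h)$ is smooth in $\xi$ and quadratic in $h$. For $h\ne0$, the function $R_\xi(h)$ contains a term of degree two in $T$, whereas first derivatives of $F_\theta$ have degree at most one. Lemma 1 therefore gives $D_\xi(h)>0$. Set
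$$A(\xi)=\operatorname{area}\{h:D_\xi(h)\le1\},\qquad r_0=\rho(\xi),\qquad r_1=(1-m)\lambda^2\rho(\xi^*).$$
With $\varphi$ the standard normal density, the least weighted error in testing $\mathcal N(D,1)$ against $\mathcal N(0,1)$ is
$$\mathcal E(r_0,r_1,D)=\int_{\mathbb R}\min\{r_0\varphi(t-D),\,r_1\varphi(t)\}\,dt.$$
We define
$$
\begin{aligned}
\kappa&=\int_N\int_{\mathbb R^2}\mathcal E(r_0,r_1,D_\xi(h))\,dh\,d\xi\\
&=\sqrt{2/\pi}\int_NA(\xi)\sqrt{r_0r_1}\;L\,K_1(L/2)\,d\xi,\qquad L=|\log(r_0/r_1)|.
\end{aligned}\tag{10}
$$
Here $K_1$ is the modified Bessel function, $LK_1(L/2)$ equals $2$ at $L=0$, and the integrand is zero when $r_0r_1=0$. For the second equality, homogeneity gives $\operatorname{area}\{D_\xi\le t\}=tA(\xi)$. One then evaluates $\int_0^\infty\mathcal E\,dD$ by parts, using
$$-\partial_D\mathcal E=\sqrt{r_0r_1/(2\pi)}\,e^{-D^2/8-L^2/(2D^2)}.$$

We first show that only neighborhoods of width $n^{-1/4}$ around the slices matter.

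**Lemma 5.** *Let $q_n:\Theta\to[0,1]$ be measurable, extended by zero, with $q_n\le C\exp(-cn/\Lambda^4)$. On each slice, put $\bar q(\xi,h)=\limsup_nq_n(\xi,n^{-1/4}h)$. Then*
$$\limsup_n\sqrt n\int q_n\rho\,d\theta\le\sum_\Sigma\int_\Sigma\int_{\mathbb R^2}\rho(\xi)\bar q(\xi,h)\,dh\,d\xi<\infty,$$
*where each distinct slice is counted once.*

*Proof.* For $g\ge0$ and $t\ge0$, polar coordinates in $h_{ij}$ give
$$\sqrt n\int_{\Theta\cap\{|h_{ij}|>tn^{-1/4}\}}g\Big(\frac{n^{1/4}|h_{ij}|}{W_{ij}}\Big)d\theta
\le C\int W_{ij}^2\int_{t/W_{ij}}^\infty g(r)\,r\,dr.\tag{11}$$
The outer integral on the right runs over directions and a bounded set of the other shapes. Take $g(r)=e^{-cr^4}$. By Lemma 4(a,b), the parameters with all $|h_{ij}|>tn^{-1/4}$ make a contribution to $\sqrt n\int q_n\rho$ that tends to zero as $t\to\infty$, uniformly in $n$.

For large $n$, the remaining parameters lie in tubes around finitely many slices. Rescaling $h$ in each tube and applying the reverse Fatou lemma proves the inequality. Finally, Lemma 4(c) gives $\bar q\le C\exp(-c|h|^4/W_{ij}^4)$ almost everywhere, so the right side is finite by Lemma 4(a). ∎

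**Theorem 2.** *For every $k\ge2$, every continuous prior density with compact support in $\Omega$, and every $0<\varepsilon<1/(2k)$,*
$$\lim_{n\to\infty}\sqrt n\,\gamma_n=\kappa<\infty.$$
*Moreover, $\kappa>0$ if and only if $\rho(\xi)\rho(\xi^*)>0$ for some pair of twins.*

*Proof.* The last assertion follows from Eq. 10 and continuity. For a relatively compact set $J\subset N\times\mathbb R^2$, write
$$J_n=\{(\xi,n^{-1/4}h):(\xi,h)\in J\}.$$

**Lower bound.** Let $J$ be compact, and correct the twin map by setting
$$\Phi(\xi,h)=\Psi(\xi,h)+Q_\xi(h).$$
At $h=0$, this map has the same value and derivative as $\Psi$. A local diffeomorphism that is injective on a compact set is injective near that set. Hence, for large $n$, the map $\Phi$ is injective on $J_n$. Also $\Phi(J_n)\cap J_n=\emptyset$, and $\|\Phi\theta-\theta\|>2\varepsilon$ on $J_n$. No estimate is within $\varepsilon$ of both $\theta$ and $\Phi\theta$, so
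$$\gamma_n\ge\int_{J_n}\int_{(0,1)^n}\min\big\{\rho(\theta)F_\theta^{\otimes n},\ \rho(\Phi\theta)|\det\Phi'(\theta)|F_{\Phi\theta}^{\otimes n}\big\}\,d\mathbf x\,d\theta.\tag{12}$$

Fix $(\xi,h)\in J$, and put $\theta_n=(\xi,n^{-1/4}h)$, $D=D_\xi(h)$ and $Z_n=F_{\theta_n}/F_{\Phi\theta_n}-1$. Eqs. 5 and 9 give
$$\sqrt nZ_n\to R^\perp_\xi(h)/F_\xi,\qquad|\sqrt nZ_n|\le C(1+|T|)^3e^{o(1)|T|}.$$
Under $F_{\Phi\theta_n}$, the variable $\sqrt nZ_n$ thus has mean zero, variance tending to $D^2$, and bounded fourth moment. Expanding the logarithm and applying Lyapunov's theorem yields
$$\sum_{r=1}^n\log(1+Z_n(X_r))\Rightarrow\mathcal N(-D^2/2,D^2).$$
The inner integral in Eq. 12 therefore tends to $\mathcal E(r_0,r_1,D)$. Rescaling $h$ contributes the factor $n^{-1/2}$. Fatou's lemma, followed by enlarging $J$, gives $\liminf\sqrt n\,\gamma_n\ge\kappa$.

**An estimator.** Now let $J$ be open and relatively compact, with null boundary. For $\theta$ near $N$, with slice coordinate $\xi$, and for $g\in\mathbb R^2$, define $\psi_{\theta,g}$ as follows. In $L^2(dx/F_{\Psi\theta})$, take the component of $R_\xi(g)$ orthogonal to the range of $\dot F_{\Psi\theta}$, and divide it by $F_{\Psi\theta}$. The result is smooth in $\theta$ and quadratic in $g$. Differentiating $\int\psi_{\theta,g}F_{\Psi\theta}=0$ and using orthogonality gives
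$$\int(\nabla_\theta\psi_{\theta,g})F_{\Psi\theta}=0.\tag{13}$$

If $\tilde\theta\notin J_n\cup\Psi(J_n)$, the estimator returns $\tilde\theta$. Otherwise, let $\check\theta=(\check\xi,n^{-1/4}\check h)\in J_n$ be the point with $\tilde\theta\in\{\check\theta,\Psi\check\theta\}$, which is unique for large $n$. Compute
$$S_n=n^{-1/2}\sum_{r=1}^n\psi_{\check\theta,\check h}(X_r).$$
Return $\check\theta$ if $r_0e^{S_n-D^2/2}\ge r_1$, and $\Psi\check\theta$ otherwise. Here $r_0,r_1,D$ are evaluated at $(\check\xi,\check h)$.

Let $q_n^0(\theta)$ and $q_n(\theta)$ be the gross error probabilities of $\tilde\theta$ and of this estimator. Theorem 1 and Eq. 2 show that $q_n^0$ satisfies the hypothesis of Lemma 5. Together with the lower bound, this proves $\kappa<\infty$.

The test is used only if two shapes of $\tilde\theta$ are within $O(n^{-1/4})$ modulo $\mathbb Z^2$. By the second part of Theorem 1, this requires either $\Lambda(\theta)^2\|F_{\tilde\theta}-F_\theta\|_*>c$ or $\Lambda(\theta)\ge cn^{1/4}$. Thus $q_n$ also satisfies the hypothesis of Lemma 5, with constants depending on $J$.

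**Upper bound.** It remains to compute $\bar q$ at points covered by Lemma 2. If such a point has no twin and the true parameters converge to it, then so does $\tilde\theta$ in probability, by Eq. 2 and compactness. The test is used with probability tending to zero, and $\bar q=0$.

Next fix twins $\xi,\xi^*$, and let $\theta_n=(\xi_n,n^{-1/4}h_n)$ with $(\xi_n,h_n)\to(\xi,h)$ and $h\ne0$. Suppose that the true parameter lies in $\Theta$ and is either $\theta_n$ or $\Psi\theta_n$. This covers the sequences of Lemma 5 on both nested and split slices. By Lemma 2, $\tilde\theta$ approaches $\{\xi,\xi^*\}$ in probability. Extend the notation by letting $\check\theta$ be $\tilde\theta$ near $\xi$ and $\Psi^{-1}\tilde\theta$ near $\xi^*$. Eqs. 2, 5 and 6 give
$$\|\check\theta-\theta_n\|\le C\|F_{\Psi\check\theta}-F_{\Psi\theta_n}\|_*\le O_{\mathbb P}(n^{-1/2})+C\|\check\theta-\theta_n\|^2.$$
The last term can be absorbed, so $\check\theta-\theta_n=O_{\mathbb P}(n^{-1/2})$ and $(\check\xi,\check h)\to(\xi,h)$ in probability. If $(\xi,h)\notin\bar J$, the test is used with probability tending to zero, and $\bar q=\bar q^{\,0}$.

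If $(\xi,h)\in J$, the test is used with probability tending to one. We claim that
$$S_n=n^{-1/2}\sum_r\psi_{\theta_n,h}(X_r)+o_{\mathbb P}(1).$$
To see this, apply the mean value theorem to each of the three coefficients of the quadratic form $g\mapsto\psi_{\theta,g}$. Replacing $\check\theta$ by $\theta_n$ changes its normalized sum by $\sqrt n(\check\theta-\theta_n)$ times an empirical average of its gradient. Second derivatives have an integrable envelope, so this average tends to zero by the law of large numbers and Eq. 13. The three resulting sums are $O_{\mathbb P}(1)$ by Eq. 5, and we may also replace $\check h$ by $h$.

Lyapunov's theorem and Eq. 5 now show that $S_n\Rightarrow\mathcal N(D^2,D^2)$ under $\theta_n$, and $S_n\Rightarrow\mathcal N(0,D^2)$ under $\Psi\theta_n$. Our rule is the optimal test between these limits. Its limiting error probabilities, weighted by $r_0$ and $r_1$, sum to $\mathcal E(r_0,r_1,D)$.

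On a split slice, the transverse coordinate is $h^*=\pm\lambda h$, so $\rho(\xi^*)\,d\xi^*dh^*=r_1\,d\xi\,dh$. Lemma 5 therefore bounds $\limsup\sqrt n\,\gamma_n$ by $\int_J\mathcal E$ plus the integral of $\rho\bar q^{\,0}$ over the nested and split points not represented by $J$. As $J$ increases to $N\times\mathbb R^2$, the latter integral tends to zero by integrability. Hence $\limsup\sqrt n\,\gamma_n\le\kappa$. ∎

We now turn to the quantities used in outlier detection. For $k=2$, a *filter* is a data-dependent set $U\subset(0,1)$ of scores assigned to component 2. Its *excess error* is
$$\omega_1\int_Uf_{u_1}+\omega_2\int_{U^c}f_{u_2}-\int_0^1\min(\omega_1f_{u_1},\omega_2f_{u_2}).$$

**Theorem 3.** *Under the assumptions of Theorem 2, $\mathbb E\|\tilde\theta-\theta\|^2\le Cn^{-1/2}$. If $\kappa>0$, then for large $n$ every estimator of the weights satisfies*
$$\mathbb E\|\hat\omega-\omega\|^2\ge cn^{-1/2}.$$
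*If also $k=2$, then for large $n$ every filter has excess error at least $c$ with probability at least $cn^{-1/2}$.*

*Proof.* Theorem 1 and Eq. 2 bound the risk at $\theta$ by $C\min(1,\Lambda^4/n)$. Integrate using Lemma 4 and Eq. 11, with $t=0$ and $g(r)=\min(1,r^{-4})$.

If $\kappa>0$, the set $\{\xi\in N:r_0r_1>0\}$ is nonempty and relatively open. It contains a point at which $(1-m)\omega_i$ is not among the weights of $\xi$, so the twins have different weight vectors. Eq. 12, with $J$ restricted to a small neighborhood, then applies to the event that the weight error exceeds a fixed positive constant.

For filters, assume $e=(1,0)$ by symmetry. The nested mixture has terms $\alpha f_z$ and $\beta xf_z$ with $\alpha,\beta>0$. Its twin has terms $\alpha(1-x)f_z$ and $(\alpha+\beta)xf_z$. Their optimal assignments disagree throughout
$$\frac{\alpha}{2\alpha+\beta}<x<\min(1,\alpha/\beta).$$
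The two excess errors of any $U$ therefore have sum bounded below. Excess error is continuous in the parameter, uniformly in $U$, so Eq. 12 applies once more. ∎

## VI. Noisy Labels and Examples

### A. Keeping the labels

The first stage of Beta-SOD discards the noisy labels. To measure the cost of doing so, let $k=2$ and observe independent pairs $(Y,X)$. The label $Y$ is uniform on $\{0,1\}$, and given $Y=y$ the score has density
$$(1-\pi_y)f_{u_1}+\pi_yf_{u_2},\qquad0<\pi_0<\pi_1<1.$$
The components are again ordered by mean, and the noise rates are $\pi_0$ and $1-\pi_1$. Write $\vartheta=(\pi_0,\pi_1,u_1,u_2)$. Twins are defined by applying Eq. 4, with $h=0$, to both conditional mixtures. This transforms $\pi_0$ and $\pi_1$ by the same increasing affine map.

**Theorem 4.** *Let the prior on $\vartheta$ have a continuous density, compactly supported in this parameter space and positive at some pair of twins. For $0<\varepsilon<1/4$, the least gross error probability has order $1/n$, and mean squared error $O(1/n)$ is attainable. In contrast, for large $n$, every estimator of the shapes that uses only the scores has gross error probability at least $cn^{-1/2}$.*

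*Proof.* For two parameters in the support, let $\eta$ be the larger of the two Kolmogorov distances between their conditional laws, and put $\tau=\Lambda\eta$. Let $M$ have rows $(1-\pi_y,\pi_y)$, define $M'$ likewise, and set $B=M'^{-1}M$. This matrix has bounded inverse and row sums one. Applying Lemma 3 to $p_i$ for each label gives
$$B_{ji}f_{u_i}(x)=p_i(u_j')f_{u_j'}(x)+O(\tau)\quad\text{on }I.$$
Divide by $f_{u_j'}(x)$ and subtract the value at $1/2$. By Eq. 7, $|B_{ji}||u_i-u_j'|\le C\tau$. Each column of $B$ has an entry bounded away from zero. As in Theorem 1, for small $\tau$ it follows that $u_i'=u_i+O(\tau)$ and $B=\mathrm{Id}+O(\tau)$. Consequently
$$\|\vartheta-\vartheta'\|\le C\eta/|h_{12}|.$$

Use the minimum distance estimator for the variable $Y+X$, whose Kolmogorov distance is $\eta/2$. Its probability of an error of any fixed size is at most $2\exp(-cn|h_{12}|^2)$, which integrates to $O(1/n)$. By Eq. 6 and compactness, errors below a sufficiently small fixed size are at most $C\eta$. This proves the mean squared error bound.

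For the lower bound, pair $(\xi,h)$ with $(\xi^*,h)$, where $|h|\le n^{-1/2}$ and $\xi$ ranges over a small neighborhood, within its slice, of the given nested twin. The two laws are within Hellinger distance $O(n^{-1/2})$ of their common law at $h=0$. The overlap of their $n$-fold products is therefore bounded below. So are the prior densities and the Jacobian $(1-m)^2$. The region has volume of order $1/n$, and the argument of Eq. 12 gives the bound $c/n$.

Finally, the scores alone are independent draws from the mixture with weight $(\pi_0+\pi_1)/2$. The induced prior density is continuous, compactly supported and positive at a pair of twins. Eq. 12 applies to estimating the shapes alone, because the shapes of twins are already at distance at least $1/k$. ∎

### B. Examples

**A finite-sample obstruction.** Perturbing the non-identifiable example of [1] according to Eq. 4 gives
$$F=\tfrac12f_{(2,3.3)}+\tfrac12f_{(2,2)},\qquad F'=\tfrac34f_{(2,3.2)}+\tfrac14f_{(3,2)}.$$
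Both satisfy the identifiability condition of [1, Theorem 1], and their weights differ by $1/4$. Direct integration shows that
$$\int_0^1\frac{f_{(2,b+s)}f_{(2,b+t)}}{f_{(2,b)}}=\Big(1+\frac{st}{b(b+s+t)}\Big)\Big(1+\frac{st}{(b+1)(b+1+s+t)}\Big).$$
Using the first line of Eq. 5 and $F'\ge\frac34f_{(2,3.2)}$, we obtain
$$\chi^2(F\|F')\le\frac34\Big(\frac19\cdot\frac{225\cdot400}{224\cdot399}+\frac49\cdot\frac{495\cdot860}{496\cdot861}+\frac49\cdot\frac{1089\cdot1849}{1088\cdot1848}-1\Big)<1.04\times10^{-5}.$$
This also bounds the Kullback–Leibler divergence. By Pinsker's inequality, every test between these two fully specified mixtures has average error probability above $1/4$ with $45{,}000$ observations.

**Twins at moderate noise levels.** In the labeled model, shapes $(1,4),(2,4)$ with noise rates $10\%$ and $10\%$ give exactly the same law as shapes $(1,5),(2,4)$ with noise rates $28\%$ and $8\%$. Restricting the noise to the range of $0$–$30\%$ studied in [1] therefore does not exclude twins.

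## VII. Conclusion

For every fixed $k\ge2$ and every prior of Sec. III, the optimal gross error probability for a Beta mixture is $(\kappa+o(1))n^{-1/2}$. Only the three-term identity in Eq. 3 contributes to the leading constant. When the prior is positive at a pair of twins, probability-one identifiability cannot be upgraded to exponential reliability, or to parametric mean squared error, by any estimator based on the scores alone.

This does not contradict the experiments in [1]. The constant $\kappa$ vanishes for priors that avoid twin pairs, and our model does not capture dependence between image pairs. Within the model, Theorem 4 gives a concrete remedy: fit the two labeled classes jointly, with shared components and separate weights. The dependence of the constants on $k$, and priors that allow components to merge, are left for future work.
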